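\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,geometry,setspace}
\usepackage[numbers]{natbib}
\newcommand{\var}{\mathbf{var\,}}
\newcommand{\E}{\mathbf{E}}
\renewcommand{\P}{\mathbf{P}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\sgn}{\operatorname{sgn}}
\newtheorem{thm}{Theorem}
\numberwithin{equation}{section}

\title{Dimension-Free Exact Estimation for\\ Markov Chain Equilibrium Expectations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle
\onehalfspacing

\begin{abstract}
\noindent
We construct unbiased estimators for equilibrium expectations of high-dimensional Markov chains whose variance and expected work are bounded independently of the dimension. The chains are networks of iterated random functions that contract in the maximum norm. The interaction graph and the contraction factor $\alpha<1$ are arbitrary. For sparse networks the maps need only be differentiable in mean, and we determine the optimal convergence exponent. For dense networks with smooth maps, our bounds are also independent of the number of neighbors. Contraction alone is not enough: for Lipschitz networks with $d$ inputs per coordinate, no dimension-free algorithm achieves the square root rate when $d\alpha^2>1$.
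\end{abstract}

\section{Introduction}\label{sec:1}

Unbiased estimation has become an important alternative to running a Markov chain until it is believed to be in equilibrium. The approach was introduced under the name \emph{exact estimation} by Glynn and Rhee \cite{GR14}, using the randomized truncation of \cite{McL11,RG15}, and it underlies unbiased Markov chain Monte Carlo \cite{JOA20}. Theorem~1 of \cite{GR14} shows that contraction on average yields, for each Lipschitz functional, an unbiased estimator with finite variance and finite expected work, and hence the square root convergence rate. That theorem charges one unit of work for a transition of the whole chain. In a large network, however, a transition costs as much as there are coordinates, even when the functional involves only one of them. One can try to simulate only the coordinates that matter. But if each coordinate is updated from $d$ others and the contraction factor is $\alpha$, then going back $k$ steps can cost $d^k$, while the error falls only to $\alpha^k$. On general graphs, the square root rate is then guaranteed only when $d\alpha^2<1$.

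In this paper, we show that this restriction disappears as soon as the maps are differentiable in a weak sense, and that it cannot be removed otherwise. Put
\[
\gamma=\frac{\log(1/\alpha)}{\log d}.
\]
For Lipschitz maps, the best error with which one coordinate of the equilibrium can be computed in $c$ units of work is of order $c^{-\gamma}$. For maps that are differentiable in mean, it is $c^{-\gamma-1/2+o(1)}$ (Theorems~\ref{thm:1} and~\ref{thm:4}). The gain of one half is the one familiar from numerical integration \cite{Bak59}, and it places every such network on the right side of the square root barrier. Exact estimation is consequently possible, with dimension-free variance and work, for \emph{every} $d$ and \emph{every} $\alpha<1$ (Theorem~\ref{thm:2}). The hypothesis allows kinks. It holds, for instance, for any finite family of bounded Lipschitz maps perturbed by noise that has a density. For smooth maps we can dispense with sparsity altogether (Theorem~\ref{thm:3}). The expected work is then bounded even though a single exact update of a single coordinate may involve the entire network. Neither result requires reversibility, monotonicity, or $\phi$-irreducibility.

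Several lines of earlier work are close to ours. For linear equations, single coordinates can be estimated by random walks \cite{FL50,AKP19}, and applying such a method to successive residuals is Halton's sequential Monte Carlo \cite{Hal62}. For nonlinear contractions, the sparse sampling bound of \cite{KMN02} and the multilevel Picard bounds of \cite{BGJ20,BJKK23} deteriorate in their dependence on the accuracy as the contraction weakens. The idea of linearizing at a rough estimate, and then following a single random path, is due to Grill et al.\ \cite{Gri19}. They obtain error $\epsilon$ at cost $\epsilon^{-4}$, up to logarithms, for smoothed Bellman equations with any discount factor. Theorem~\ref{thm:3} gives $\epsilon^{-2}$, without bias. Unbiased estimators for smooth nested expectations of fixed depth appear in \cite{BG15,SW23}; here the depth is infinite. For Gibbs measures with finitely many spins, exact local samplers with bounded expected work are given in \cite{AJ22,CI26,TU26}. The last of these exploits a tree recursion whose partial derivatives have absolute sum below one, and so anticipates Theorem~\ref{thm:2} for those particular smooth, deterministic recursions. Finally, \cite{BCSG21} obtains work nearly linear in the dimension for reflected Brownian motion, a model that our hypotheses do not cover.

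Section~\ref{sec:2} treats sparse networks and Section~\ref{sec:3} treats dense ones. Section~\ref{sec:4} proves the lower bounds, which also show that none of the hypotheses of Section~\ref{sec:2} can simply be dropped. Section~\ref{sec:5} gives examples.

\section{Exact Estimation for Sparse Contracting Networks}\label{sec:2}

Let $I$ be a finite or countable set of coordinates, and let $d\ge2$. Each $i\in I$ has a list $i_1,\ldots,i_d$ of inputs, and the chain evolves according to
\[
X_t(i)=\varphi_{i,t}\big(X_{t-1}(i_1),\ldots,X_{t-1}(i_d)\big),
\]
where $\varphi_{i,t}:\R^d\to\R$ is a random map. The layers $(\varphi_{i,t}:i\in I)$ are independent and identically distributed (iid) in $t\in\Z$. Maps in the same layer may be dependent. We call $v=(i,t)$ a \emph{node}, write $vj=(i_j,t-1)$ for its $j$th input, and put $h_{v\bullet}=(h_{v1},\ldots,h_{vd})$ for any family $(h_w)$ indexed by nodes. Evaluating one map at one point costs one unit of work, and also reveals the node's inputs. The randomness in a map is generated when first needed and is then stored. We write $|y|$ for the maximum norm, $|y|_1$ for the $\ell^1$ norm, and $\|\cdot\|_p$ for the $L^p$ norm of a random variable.

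Let $\Lambda_v$ be the Lipschitz constant of $\varphi_v$ in the maximum norm. Our contraction hypothesis is that, for some $\alpha\in(0,1)$ and all $v$,
\begin{equation}\label{eq:contr}
\|\Lambda_v\|_p\le\alpha,\qquad \|\varphi_v(0)\|_p\le1.
\end{equation}
The exponent $p$ will be specified below, and the constant $1$ only fixes the scale. The first inequality holds for all $p$ if the maps are almost surely (a.s.) contractions with factor $\alpha$.

Our second hypothesis is \emph{differentiability in mean}. Let $S\subseteq\R$ contain $0$ and satisfy $\varphi_v(S^d)\subseteq S$ for all $v$; one may always take $S=\R$. We assume that there is a function $\omega$, with $\omega(r)\to0$ as $r\downarrow0$, such that for every $v$ and $u\in S^d$ some random vector $D_v(u)$ satisfies
\begin{equation}\label{eq:diff}
\E\big|\varphi_v(y)-\varphi_v(z)-D_v(u)\cdot(y-z)\big|\le\omega(r)\,|y-z|
\quad\text{whenever } |y-u|\le r,\ |z-u|\le r.
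\end{equation}
No rate is imposed on $\omega$, and the algorithm will not use $D_v$.

Fix $\kappa\in(0,\gamma+1/2)$. Our first goal is to approximate one coordinate of the stationary path to within $\epsilon$, using work of order $\epsilon^{-1/\kappa}$. Choose $\gamma'\in(0,\gamma)$ and $\kappa'$ with $\kappa<\kappa'<\gamma'+1/2$. Put $a=d^{-\gamma'}$, so that $\alpha<a<1$, and choose $q\ge2$ with $\alpha d^{1/q}<a$. Finally, set
\[
\eta=\frac1\kappa-\frac1{\kappa'},\qquad p=\max\Big(2q,\ \frac{q}{\eta\gamma'}\Big).
\]
All of these choices depend only on $d$, $\alpha$ and $\kappa$.

Let $\F_t$ be generated by the maps up to time $t$, together with all of the auxiliary randomness used by the algorithm, which is independent of the maps. A \emph{field} is a family $h=(h_w)$ in which $h_{(i,t)}$ is $\F_t$-measurable, and its norm is $\|h\|=\sup_w\|h_w\|_q$. If $v=(i,t)$ and $B\ge0$ satisfies $\E[B^q\mid\F_{t-1}]\le\beta^q$, then bounding a maximum of $q$th powers by their sum gives
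\begin{equation}\label{eq:max}
\big\|\,B\,|h_{v\bullet}|\,\big\|_q\le\beta\, d^{1/q}\|h\|.
\end{equation}
The same holds with $p$ in place of $q$.

Define $x^0_v=0$ and $x^L_v=\varphi_v(x^{L-1}_{v\bullet})$. Computing $x^L_v$ takes at most $d^L$ units of work. By (\ref{eq:contr}) and (\ref{eq:max}), $\|x_v^{L+1}-x_v^L\|_p\le a^L$. Hence $x^L_v$ converges to a limit $x_v$, with
\begin{equation}\label{eq:plain}
x_v=\varphi_v(x_{v\bullet}),\qquad \|x_v-x_v^L\|_p\le\frac{a^L}{1-a}.
\end{equation}
This is the backward construction of the stationary chain \cite{DF99}. We write $X_\infty=(x_{(i,0)}:i\in I)$. By (\ref{eq:max}), its law is the only stationary distribution whose coordinates have uniformly bounded $p$th moments.

We now linearize the network around the rough approximation $b=x^L$. Fix $r\in(0,1]$, let $e_j$ be the $j$th unit vector, and define $A_v=(A_{v,1},\ldots,A_{v,d})$ by
\[
A_{v,j}=\frac{\varphi_v(b_{v\bullet}+re_j)-\varphi_v(b_{v\bullet})}{r}.
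\]
Applying (\ref{eq:diff}) along each of the $2^d$ sign vectors, and letting the step tend to zero, shows that $|D_v(u)|_1\le\Lambda_v$ a.s. The random variable inside the expectation in (\ref{eq:diff}) is therefore at most $2\Lambda_v|y-z|$. Interpolating between $L^1$ and $L^{2q}$, we find that its $L^q$ norm is at most $\omega_q|y-z|$, where $\omega_q=2\omega(r)^{1/(2q-1)}$. In particular, each difference quotient at $u$ is within $\omega_q$, in $L^q$, of the corresponding entry of $D_v(u)$. Put $\delta=(d+1)\omega_q$. Since $\varphi_v$ is independent of $\F_{t-1}$ and $b_{v\bullet}\in S^d$ is $\F_{t-1}$-measurable, we obtain
\begin{align}
\E\big[\,|A_v|_1^q\mid\F_{t-1}\big]&\le(\alpha+\delta)^q,\label{eq:A1}\\
\E\big[\,|\varphi_v(y)-\varphi_v(z)-A_v\cdot(y-z)|^q\mid\F_{t-1}\big]&\le\delta^q|y-z|^q\label{eq:A2}
\end{align}
for all $\F_{t-1}$-measurable $y,z$ within distance $r$ of $b_{v\bullet}$. We take $r$ small enough that $(\alpha+\delta)d^{1/q}\le a$. Then $(Ah)_v=A_v\cdot h_{v\bullet}$ defines an operator on fields of norm at most $a$, and
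\[
G=\sum_{k\ge0}A^k
\]
inverts the identity minus $A$ and has norm at most $1/(1-a)$.

The next step is to approximate $(Gh)_v$ while inspecting few nodes. Fix an integer $\ell\ge1$ and put $k^*=\lceil\ell(1+1/(2\gamma'))\rceil$. We compute $(A^kh)_v$ exactly for $k\le\ell$, and discard the terms with $k>k^*$. For the remaining terms we run $d^\ell$ independent random walks of length $k^*$ from $v$. A walk starts with weight $1$. From a node $w$ it moves to $wj$ with probability $|A_{w,j}|/|A_w|_1$, and its weight is multiplied by $\sgn(A_{w,j})|A_w|_1$. (If $A_w=0$, the weight becomes zero.) We estimate $(A^kh)_v$ by averaging, over the walks, the weight after $k$ steps times the value of $h$ at the node reached. Let $(\hat Gh)_v$ be the sum of all these terms.

Suppose that the variables driving the walks are independent of the maps and of $h$. Conditional on the maps and $h$, the quantities averaged at step $k$ are iid with mean $(A^kh)_v$. They are bounded in absolute value by $H^k_v$, where
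\[
H^0_v=|h_v|,\qquad H^k_v=|A_v|_1\max_jH^{k-1}_{vj}.
\]
By (\ref{eq:max}) and (\ref{eq:A1}), $\|H^k\|\le a^k\|h\|$. Hoeffding's inequality, applied conditionally, shows that the $k$th average has $L^q$ error at most $C_q\,d^{-\ell/2}a^k\|h\|$. The discarded terms contribute at most $a^{k^*}\|h\|/(1-a)$, and $a^{k^*}\le a^\ell d^{-\ell/2}$. Thus
\begin{equation}\label{eq:solver}
\|\hat Gh-Gh\|\le\theta\|h\|,\qquad \theta=C_1d^{-\ell(\gamma'+1/2)},
\end{equation}
and computing $(\hat Gh)_v$ inspects at most $C_2\ell d^\ell$ nodes. The constants $C_1$ and $C_2\ge1$ depend only on $d$, $a$ and $q$.

Put $M=(d+1)C_2\ell d^\ell$. Because $\kappa'<\gamma'+1/2$, we can fix $\ell$ so large that
\begin{equation}\label{eq:ell}
4\theta\le\min(1/2,\ M^{-\kappa'}).
\end{equation}
Having done so, we decrease $r$ until $\delta d^{1/q}\le(1-a)\theta$. Neither $\ell$ nor $r$ depends on $L$.

We can now describe the algorithm. Let $\Pi_v$ be the projection of $\R$ onto $[b_v-r,b_v+r]$. Set $Y^0=b$, and for $n\ge0$ set
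\begin{equation}\label{eq:refine}
R^n_v=\varphi_v(Y^n_{v\bullet})-Y^n_v,\qquad
Y^{n+1}_v=\Pi_v\big(Y^n_v+(\hat GR^n)_v\big).
\end{equation}
Fresh walks are used for each pair $(n,v)$. Values are computed only on demand and are then stored, so that each $Y^n$ is a well-defined field.

To analyze (\ref{eq:refine}), let $\bar x_v=\Pi_v(x_v)$, $\zeta=\|x-\bar x\|$, and $E^n=\bar x-Y^n$. Using $x_v=\varphi_v(x_{v\bullet})$, we may write $R^n=E^n-AE^n+\rho$, where
\[
\rho_v=\big[\varphi_v(Y^n_{v\bullet})-\varphi_v(\bar x_{v\bullet})-A_v\cdot(Y^n_{v\bullet}-\bar x_{v\bullet})\big]
+\big[\varphi_v(\bar x_{v\bullet})-\varphi_v(x_{v\bullet})\big]+\big[x_v-\bar x_v\big].
\]
Both $Y^n$ and $\bar x$ lie within $r$ of $b$. So (\ref{eq:A2}), (\ref{eq:contr}) and (\ref{eq:max}) give
\[
\|\rho\|\le(1-a)\theta\|E^n\|+2\zeta,\qquad \|R^n\|\le3\|E^n\|+2\zeta.
\]
Moreover $GR^n=E^n+G\rho$. Since $\Pi_v$ is nonexpansive and fixes $\bar x_v$, (\ref{eq:solver}) yields
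\[
\|E^{n+1}\|\le\|E^n-\hat GR^n\|\le\|G\rho\|+\theta\|R^n\|\le4\theta\|E^n\|+\frac{4\zeta}{1-a}.
\]
As $\|E^0\|\le1$, it follows from (\ref{eq:ell}) that
\begin{equation}\label{eq:err}
\|x-Y^n\|\le M^{-\kappa'n}+\frac{9\zeta}{1-a}.
\end{equation}
The projection error $\zeta$ is very small. Indeed, $|x_v-\bar x_v|\le r^{1-p/q}|x_v-b_v|^{p/q}$, and so (\ref{eq:plain}) gives
\begin{equation}\label{eq:zeta}
\zeta\le r^{1-p/q}\Big(\frac{a^L}{1-a}\Big)^{p/q}.
\end{equation}

It remains to count the work. Let $\tau_n$ be the largest amount needed for one value of $Y^n$. At each node inspected by $\hat G$, we need $d+1$ values of $Y^n$, $d+1$ values of $b$, and $d+2$ further evaluations. Hence $\tau_0\le d^L$ and $\tau_{n+1}\le M(\tau_n+3d^L)$, so that $\tau_n\le7M^nd^L$. Given $\epsilon\in(0,1]$, take the least $n$ with $M^{-\kappa'n}\le\epsilon$ and the least $L$ with $d^L\ge\epsilon^{-\eta}$. Then $a^{Lp/q}\le\epsilon^{\eta\gamma'p/q}\le\epsilon$. By (\ref{eq:err}) and (\ref{eq:zeta}) the error is $O(\epsilon)$, while the work is $O(\epsilon^{-1/\kappa'-\eta})=O(\epsilon^{-1/\kappa})$. Rescaling $\epsilon$ by a constant completes the proof of our first result.

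\begin{thm}\label{thm:1}
Let $d\ge2$, $\alpha\in(0,1)$ and $0<\kappa<\gamma+1/2$. There exist $p=p(d,\alpha,\kappa)$ and $C=C(d,\alpha,\kappa,\omega)$ with the following property. Under (\ref{eq:contr}) and (\ref{eq:diff}), for every node $v$ and every $\epsilon\in(0,1]$, the above algorithm returns $Y$ with $\E(Y-x_v)^2\le\epsilon^2$, using at most $C\epsilon^{-1/\kappa}$ units of work.
\end{thm}

The essential point is that $\kappa$ may be taken larger than $1/2$, however close $\alpha$ is to one. Take $\kappa=(1+\gamma)/2$. Let $f$ depend on $m$ coordinates and have Lipschitz constant $K$ in the maximum norm. For $k\ge0$, let $F_k$ be the value of $f$ at the approximations that Theorem~\ref{thm:1} provides at time $0$ with $\epsilon=2^{-k}$. The same maps are used for all $k$. Put $F_{-1}=f(0)$ and $\Delta_k=F_k-F_{k-1}$. Then $\|\Delta_k\|_2=O(K\sqrt m\,2^{-k})$, and $F_k$ costs $O(m2^{k/\kappa})$.

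Choose $\beta\in(1/\kappa,2)$, and let $N$ be independent of everything else, with $\P(N\ge k)=2^{-\beta k}$. Following \cite{McL11,RG15}, set
\[
Z=f(0)+\sum_{k=0}^N\frac{\Delta_k}{\P(N\ge k)}.
\]
The $k$th term has mean $\E\Delta_k$ and $L^2$ norm $2^{\beta k/2}\|\Delta_k\|_2$, and these norms are summable. Thus $Z$ has finite variance and mean $\E f(X_\infty)$. The work $\xi$ needed for $Z$ satisfies $\E\xi=O(m\sum_k2^{k/\kappa-\beta k})=O(m)$. Let $\bar Z(c)$ be the average of the iid copies of $Z$ completed with $c$ units of work. The central limit theorem of \cite{GW92} applies whenever $\var Z$ and $\E\xi$ are finite, and we arrive at the following conclusion.

\begin{thm}\label{thm:2}
Let $d\ge2$ and $\alpha\in(0,1)$. There exist $p=p(d,\alpha)$ and $C=C(d,\alpha,\omega)$ such that, for every network satisfying (\ref{eq:contr}) and (\ref{eq:diff}) and every $K$-Lipschitz function $f$ of $m$ coordinates,
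\[
\E Z=\E f(X_\infty),\qquad \var Z\le CK^2m,\qquad \E\xi\le Cm.
\]
In particular, $c^{1/2}(\bar Z(c)-\E f(X_\infty))\Rightarrow\sqrt{\E\xi\cdot\var Z}\,N(0,1)$ as $c\to\infty$.
\end{thm}

Neither the size of $I$ nor the geometry of the graph enters these bounds. The same bounds hold, up to the variance of the selection, for an average of such functionals over the network, since one can pick a summand at random.

\section{Exact Estimation for Dense Contracting Networks}\label{sec:3}

We now let each input of a map be a weighted average over arbitrarily many nodes. For $d\ge1$, the stationary path satisfies
\begin{equation}\label{eq:dense}
x_v=\varphi_v(\mu_v),\qquad \mu_{v,j}=\sum_wW_j(v,w)\,x_w\quad(1\le j\le d),
\end{equation}
where the set of nodes is countable and $\sum_w|W_j(v,w)|\le1$. For a Markov chain, the nodes are again pairs $(i,t)$ and the weights refer to earlier updates, but the argument uses no such structure.

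We assume that the weights can be sampled. Given $v$ and $j$, one can draw a pair $(\sigma,w)$ with $|\sigma|\le1$ and $\E\,\sigma h_w=\sum_{w'}W_j(v,w')h_{w'}$ for every bounded deterministic $h$. For example, $w$ may be drawn with probability proportional to $|W_j(v,w)|$. One such draw costs one unit of work, as does one evaluation of a map and its gradient. Any preprocessing needed to sample the weights is not counted.

The maps $\varphi_v:[-1,1]^d\to[-1,1]$ are assumed to satisfy, a.s.,
\begin{equation}\label{eq:smooth}
|\nabla\varphi_v(y)|_1\le\alpha<1,\qquad
|\nabla\varphi_v(y)-\nabla\varphi_v(z)|_1\le\omega(|y-z|),\qquad
\int_0^1\frac{\omega(u)}{u}\,du<\infty,
\end{equation}
where $\omega$ is deterministic, concave and increasing, with $\omega(0)=0$. A H\"older continuous gradient is enough. By the contraction principle, (\ref{eq:dense}) has a unique solution with values in $[-1,1]$. We condition on the maps throughout, so that $x$ and $\mu$ are deterministic. In this section, $C_1,C_2,\ldots$ depend only on $d$.

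We first need a \emph{pilot} estimate of $\mu_v$ whose accuracy $\epsilon_0$ is small but fixed. Sparse sampling \cite{KMN02} provides one. Put $\tilde x^0_w=0$. Let $\tilde\mu^L_{v,j}$ be the average of $n$ independent copies of $\sigma\tilde x^{L-1}_w$, and put $\tilde x^L_v=\varphi_v(\tilde\mu^L_v)$. The summands are bounded by one. So, with $\beta_L=\sup_v|\E\tilde x^L_v-x_v|$, we have
\[
\big\|\,|\tilde\mu^L_v-\mu_v|\,\big\|_4\le\beta_{L-1}+C_1n^{-1/2},\qquad
\beta_L\le\alpha(\beta_{L-1}+C_1n^{-1/2}).
\]
For $L$ and $n$ depending only on $d$, $\alpha$ and $\epsilon_0$, the pilot $\hat\mu_0=\tilde\mu^L_v$ therefore has $L^4$ error at most $\epsilon_0$. Its cost is bounded in terms of the same three quantities.

Our estimator $Z(v)$ of $x_v$ is recursive. Set
\[
s=\frac{3}{1-\sqrt\alpha},\qquad \epsilon_k=2^{-k}\epsilon_0,\qquad
n_k=\lceil s^2/\epsilon_k^2\rceil,\qquad p_k=\omega(\epsilon_k)\epsilon_k^2,\qquad
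\Omega=\sum_{k\ge1}\omega(\epsilon_k).
\]
By (\ref{eq:smooth}), $\Omega\to0$ as $\epsilon_0\to0$. We take $\epsilon_0\le1$ small enough that $\Omega\le1$.

By a \emph{sample} of $\mu_{v,j}$ we mean $\sigma Z(w)$, where $(\sigma,w)$ is a fresh draw and $Z(w)$ is a fresh recursive call. For $k\ge1$, we form $\hat\mu_k$ coordinate by coordinate: we take the median of five independent averages of $n_k$ samples, as in \cite{NY83}, and project it onto $[-1,1]$. For $k\ge0$, let
\[
T_k(y)=\varphi_v(\hat\mu_k)+g_k\cdot(y-\hat\mu_k),\qquad g_k=\nabla\varphi_v(\hat\mu_k),
\]
be the tangent plane at $\hat\mu_k$. A call to $Z(v)$ returns $U+V$, where $U$ and $V$ are generated independently as follows.
\begin{enumerate}
\item Compute a pilot $\hat\mu_0$, and start from $U=\varphi_v(\hat\mu_0)-g_0\cdot\hat\mu_0$. Select the index $j$ with probability $|g_{0,j}|$, and no index with the remaining probability. If $j$ is selected, add to $U$ one sample of $\mu_{v,j}$, multiplied by $\sgn(g_{0,j})$.
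\item Select the level $k\ge1$ with probability $p_k$. With the remaining probability, put $V=0$. If $k$ is selected, generate $\hat\mu_k$, $\hat\mu_{k-1}$ and $\bar\mu$ independently, where each coordinate of $\bar\mu$ is an average of $n_k$ samples. Put $V=\Delta_k/p_k$, where $\Delta_k=T_k(\bar\mu)-T_{k-1}(\bar\mu)$.
\end{enumerate}

The difficulty in such a recursion is that estimating a nonlinear function of a mean ordinarily requires more moments of the input than it delivers for the output. At infinite depth that would be fatal. Here $\Delta_k$ is affine in $\bar\mu$, and the medians supply the fourth moments that are needed.

Suppose for the moment that every recursive call $Z(w)$ has mean $x_w$ and $\|Z(w)\|_2\le s$. An average of $n_k$ samples then has mean $\mu_{v,j}$ and variance at most $\epsilon_k^2$. The median errs by more than $u\epsilon_k$ only if three of the five averages do, and this has probability at most $10u^{-6}$. Writing $h_k=|\hat\mu_k-\mu_v|$, we conclude that
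\begin{equation}\label{eq:four}
\|h_k\|_4\le C_2\epsilon_k\quad(k\ge0),\qquad
\big\|\,|\bar\mu-\mu_v|\,\big\|_2\le\sqrt d\,\epsilon_k.
\end{equation}
Now
\[
\Delta_k=\big[T_k(\mu_v)-x_v\big]-\big[T_{k-1}(\mu_v)-x_v\big]+(g_k-g_{k-1})\cdot(\bar\mu-\mu_v).
\]
By (\ref{eq:smooth}), $|T_k(\mu_v)-x_v|\le\omega(h_k)h_k$ and $|g_k-g_{k-1}|_1\le\omega(h_k)+\omega(h_{k-1})$. Concavity gives $\omega(h)\le\omega(\epsilon_k)(1+h/\epsilon_k)$ for all $h\ge0$. Combining these bounds with (\ref{eq:four}) and the independence of $\bar\mu$, we get
\[
\|\Delta_k\|_2\le C_3\,\omega(\epsilon_k)\epsilon_k,\qquad
\E V^2=\sum_{k\ge1}\frac{\E\Delta_k^2}{p_k}\le C_3^2\,\Omega.
\]
Furthermore, $\E U=\E T_0(\mu_v)$ and $\E\Delta_k=\E T_k(\mu_v)-\E T_{k-1}(\mu_v)$, while $\E T_k(\mu_v)\to x_v$. The sum telescopes to $\E(U+V)=x_v$. An index is selected in the first step with probability at most $\alpha$, so $\|U\|_2\le2+\sqrt\alpha\,s$. If $C_3^2\Omega\le1$, then
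\[
\|U+V\|_2\le3+\sqrt\alpha\,s=s.
\]
Thus $Z(v)$ inherits both of the properties that we assumed for the recursive calls.

We next check that the recursion terminates. Level $k$ makes at most $11dn_k\le22ds^2/\epsilon_k^2$ recursive calls. The expected number of calls made directly by $Z(v)$ is therefore at most
\[
\alpha+22ds^2\Omega.
\]
Fix $\epsilon_0$ so that this is at most $(1+\alpha)/2$ and $C_3^2\Omega\le1$. Which calls are made does not depend on the values that calls return. The expected total number of calls is hence at most $2/(1-\alpha)$. Each call computes at most two pilots, so the expected work is bounded in terms of $d$, $\alpha$ and $\omega$.

Finally, we remove the provisional assumption. Let $Z^T(v)$ be the output obtained when every call $Z(w)$ at recursion depth $T$ is replaced by the exact value $x_w$. Since $|x_w|\le s$, induction from depth $T$ upward gives $\E Z^T(v)=x_v$ and $\|Z^T(v)\|_2\le s$. The recursion is a.s.\ finite, so $Z^T(v)\to Z(v)$ a.s. Boundedness in $L^2$ and Fatou's lemma now give $\E Z(v)=x_v$ and $\|Z(v)\|_2\le s$. We have proved the following theorem.

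\begin{thm}\label{thm:3}
Assume (\ref{eq:smooth}). Conditional on the maps, and for every node $v$ of the network (\ref{eq:dense}),
\[
\E Z(v)=x_v,\qquad \E Z(v)^2\le\frac{36}{(1-\alpha)^2},
\]
and the expected work is at most a constant $C(d,\alpha,\omega)$. The constant depends neither on the number of nodes nor on the number of nonzero weights.
\end{thm}

To estimate $\E f(X_\infty)$, where $f$ is a function of finitely many coordinates whose gradient has modulus of continuity $O(\omega)$, we add one node whose map is a small multiple of $f$, enlarging $d$ if necessary. The square root rate then follows as in Theorem~\ref{thm:2}.

\section{A Converse Result}\label{sec:4}

Given a class of networks, let $e(c)$ be the infimum of the worst-case root mean square error in estimating $\E X_\infty(i)$, over all algorithms whose expected work is at most $c\ge1$ on every member of the class. The algorithms may be biased, randomized and adaptive. If the class admits an unbiased estimator with uniformly bounded variance and expected work, then averaging shows that $e(c)=O(c^{-1/2})$.

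All of our examples live on a $d$-ary tree of depth $L$. The inputs of an internal vertex are its children, each leaf has a constant map equal to $+1$ or $-1$, and $i$ is the root. The algorithm may know everything except the signs of the leaves. One unit of work reveals at most one sign.

Let $L$ be least with $d^L\ge4c$, so that $d^L$ is of order $c$ and $\alpha^L$ is of order $c^{-\gamma}$. Choose the signs independently and uniformly. By Markov's inequality, with probability at least $1/2$ the algorithm sees at most half of them. Conditional on what it has seen, the other signs are still independent and uniform. Its mean square error is thus at least half of any lower bound on the conditional variance of the answer on this event. We apply this observation to four choices of the map at the internal vertices.

First take the ``min-sum'' map
\begin{equation}\label{eq:minsum}
\varphi(y)=\alpha\,g(y),\qquad g(y)=\sgn(y_1\cdots y_d)\min_j|y_j|.
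\end{equation}
The function $g$ is continuous and is piecewise equal to some $\pm y_j$, so (\ref{eq:contr}) holds. The root equals $\alpha^L$ times the product of all the signs. Its conditional variance is $\alpha^{2L}$, and so $e(c)$ is at least of order $c^{-\gamma}$. In the other direction, for any deterministic network satisfying (\ref{eq:contr}), the iterate $x^k$ has error at most $\alpha^k/(1-\alpha)$ and costs at most $d^k$.

Second, take $\varphi(y)=(\alpha/d)\sum_jy_j$. This satisfies (\ref{eq:contr}), and (\ref{eq:diff}) for every $\omega$. The conditional variance of the root is at least $\alpha^{2L}d^{-L}/2$, so $e(c)$ is at least of order $c^{-\gamma-1/2}$.

Third, take $\varphi(y)=\alpha d^{-1/2}\sum_jy_j$. The transition of the whole network is affine and contracts Euclidean distance by the factor $\alpha$. Yet the conditional variance is at least $\alpha^{2L}/2$, so $e(c)$ is again at least of order $c^{-\gamma}$.

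Fourth, we consider the role of the exponent $p$. Apply $g$ to the projection of $2y$ onto $[-1,1]^d$, and convolve the result with a smooth density that is supported in $\{|y|<1/2\}$ and even in each coordinate. This gives a $2$-Lipschitz function $\tilde g$ with bounded second derivatives, which vanishes at $0$ and agrees with $g$ on $\{-1,1\}^d$. At time $t$, let every internal vertex use the map $B_t\tilde g$, where the $B_t$ are iid Bernoulli variables with mean $\lambda=(\alpha/2)^p$. Then (\ref{eq:contr}) and (\ref{eq:diff}) hold, with a modulus that does not depend on $L$. The expected value of the root is $\lambda^L$ times the product of the signs. So $e(c)\ge\lambda^L/\sqrt2$, which is not $O(c^{-1/2})$ if $d\lambda^2>1$.

One might hope that differentiability becomes unnecessary when every input has only a small influence, as in Dobrushin's condition
\begin{equation}\label{eq:dob}
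|\varphi_v(y)-\varphi_v(z)|\le\frac{\alpha}{d}\sum_{j=1}^d|y_j-z_j|.
\end{equation}
To see that this is false, we use the standard construction of secret sharing schemes from linear codes; compare \cite{Mas93}. Let $k=\lceil d/10\rceil\ge2$. A Hamming ball of radius $k-1$ in $\mathbb F_2^d$ has fewer than $2^{d/2}$ points, because the binary entropy of $1/10$ is less than $1/2$. Take a maximal linear code of minimum distance at least $k$. The balls of radius $k-1$ around its words cover the space, so it has more than $2^{d/2}$ words. Its dual $\mathcal C_+$ has fewer than $2^{d/2}$ words, and therefore has a coset $\mathcal C_-$ at distance at least $k$ from it. In a uniformly chosen word of either $\mathcal C_+$ or $\mathcal C_-$, any $k-1$ coordinates are independent and uniform. We regard words as vectors of signs.

Give the root a uniform sign. Recursively, let the children of a vertex with sign $\pm$ receive a uniformly chosen word of $\mathcal C_\pm$. Put $a_h=(\alpha/10)^h$, and let the map at height $h$ equal $\pm a_h$ on $a_{h-1}\mathcal C_\pm$. The two sets are at $\ell^1$ distance at least $2a_{h-1}d/10$. The map therefore satisfies (\ref{eq:dob}) on their union, and it extends to a map $\R^d\to[-1,1]$ that satisfies (\ref{eq:dob}). In equilibrium, the root equals $a_L$ times its sign.

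Any fixed set of fewer than $k^h$ leaves below a vertex of height $h$ has a law that does not depend on the sign of that vertex. This follows by induction, since at most $k-1$ of the children have $k^{h-1}$ or more of these leaves below them. Now let $L$ be least with $k^L\ge4c$. With probability at least $1/2$, the algorithm sees at most $2c<k^L$ leaves, and each such sequence of observations is equally likely under the two signs of the root. Hence $e(c)\ge a_L/\sqrt2$, which is not $O(c^{-1/2})$ if $k\alpha^2>100$.

Together with Theorem~\ref{thm:1}, these examples establish the following.

\begin{thm}\label{thm:4}
Fix $d\ge2$ and $\alpha\in(0,1)$.
\begin{enumerate}
\item[(a)] For deterministic networks satisfying (\ref{eq:contr}), $e(c)$ is of exact order $c^{-\gamma}$. For those that also satisfy (\ref{eq:diff}) with a given $\omega$, $e(c)=c^{-\gamma-1/2+o(1)}$.
\item[(b)] No unbiased estimator has uniformly bounded variance and expected work on any of the following classes:
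\begin{enumerate}
\item[(i)] the networks satisfying (\ref{eq:contr}), if $d\alpha^2>1$;
\item[(ii)] those satisfying (\ref{eq:contr}) and (\ref{eq:dob}), if $d\alpha^2>1000$;
\item[(iii)] the affine networks with $|\varphi_v(0)|\le1$ that contract Euclidean distance by $\alpha$, if $d\alpha^2>1$;
\item[(iv)] those satisfying (\ref{eq:contr}) and (\ref{eq:diff}) for a suitable linear $\omega$, if $p<\log d/(2\log(2/\alpha))$.
\end{enumerate}
\end{enumerate}
\end{thm}

Thus the exponent in Theorem~\ref{thm:1} is optimal. In Theorem~\ref{thm:2}, one cannot omit differentiability, replace the maximum norm by the Euclidean norm, or take $p=2$ for all $d$. We have not determined the least admissible $p$, nor what happens for Lipschitz maps when $d\alpha^2=1$.

\section{Examples}\label{sec:5}

We begin with two nonsmooth networks. Let
\[
X_t(i)=\Big(\sum_{j=1}^dw_{ij}X_{t-1}(i_j)+V_{i,t}\Big)^+,\qquad \sum_j|w_{ij}|\le\alpha,
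\]
where the $V_{i,t}$ are iid with a density bounded by $K$ and with $\|V_{i,t}\|_p\le1$. Take $D_v(u)=w_i\,\I(w_i\cdot u+V_v>0)$. The error in (\ref{eq:diff}) vanishes unless $|w_i\cdot u+V_v|\le r$. So (\ref{eq:diff}) holds with $\omega(r)=2Kr$, and Theorem~\ref{thm:2} applies.

More generally, noise makes arbitrary Lipschitz maps differentiable in mean. Let
\[
X_t(i)=g_i\big(X_{t-1}(i_1),\ldots,X_{t-1}(i_d)\big)+V_{i,t},
\]
where the inputs of each $i$ are distinct and the $g_i:\R^d\to[-1,1]$ come from a fixed finite list of $\alpha$-Lipschitz functions. Suppose that the $V_{i,t}$ are iid with finite variance and any density. The chain $X'_t(i)=X_t(i)-V_{i,t}$ has maps $\varphi_v(y)=g_i(y+V_{v\bullet})$. By Rademacher's theorem, $D_v(u)=\nabla g_i(u+V_{v\bullet})$ is defined a.s. Integrating along the segment from $z$ to $y$ shows that (\ref{eq:diff}) holds with $S=[-1,1]$ and
\[
\omega(r)=\max_i\ \sup_{u\in S^d,\ |h|\le r}\E\big|\nabla g_i(u+h+V_{v\bullet})-\nabla g_i(u+V_{v\bullet})\big|_1.
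\]
This tends to zero, because $\nabla g_i$ is bounded, translation is continuous in $L^1_{\rm loc}$, and the densities of $u+V_{v\bullet}$ are tight and uniformly integrable. There is in general no rate, which is why it matters that Section~\ref{sec:2} requires none. Applying Theorem~\ref{thm:2} to $X'$, conditional on the final noise variables, gives dimension-free exact estimation for $X$. In particular, the obstruction (\ref{eq:minsum}), truncated to $[-1,1]$, disappears under arbitrarily small noise of this kind. If the noise has a bounded density, its distribution function $F$ is Lipschitz, so we can also estimate $\P(X_\infty(i)\le y)=\E F(y-X'_\infty(i))$ without bias.

For a dense example, consider the distribution on $[-1,1]^n$ with density proportional to
\[
\exp\Big(-\sum_i\psi(y_i)+\sum_{i<j}J_{ij}y_iy_j\Big),\qquad
\psi''\ge\lambda>0,\qquad \sum_{j\ne i}|J_{ij}|\le\alpha\lambda,
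\]
where $\psi$ is $C^2$ and $J$ is symmetric. The systematic-scan Gibbs sampler replaces $y_i$ by $Q(U,\sum_{j\ne i}J_{ij}y_j)$, where $U$ is uniform and $Q(\cdot,h)$ is the quantile function of the density $\pi_h(y)\propto e^{hy-\psi(y)}$. For $\delta>0$, comparison of likelihood ratios shows that $\pi_{h+\delta}$ lies stochastically between $\pi_h$ and its translate by $\delta/\lambda$. Thus $0\le\partial_hQ\le1/\lambda$. By the implicit function theorem, $\partial_h^2Q$ is bounded for bounded $h$. So (\ref{eq:smooth}) holds with $d=1$ and weights $J_{ij}/(\alpha\lambda)$. Theorem~\ref{thm:3} gives unbiased estimators of smooth marginal expectations whose variance and expected work do not depend on $n$, even if every $J_{ij}$ is nonzero.

Finally, consider a Markov decision process with countably many states, $d$ actions, known rewards $|R(i,j)|\le1$, discount factor $\alpha$, and transition kernels $P_j$ that can only be simulated. Its entropy-regularized value function, at temperature $\lambda>0$, solves
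\[
u(i)=\lambda\log\Big(\frac1d\sum_{j=1}^d\exp\Big\{\frac{R(i,j)+\alpha(P_ju)(i)}{\lambda}\Big\}\Big).
\]
The function $(1-\alpha)u$ satisfies (\ref{eq:dense}) and (\ref{eq:smooth}), with $\omega$ linear. Theorem~\ref{thm:3} therefore estimates $u(i)$ without bias, to root mean square error $\epsilon$, with $O(\epsilon^{-2})$ expected simulator calls. This holds for every discount factor and uniformly in the number of states, and it improves the rate in \cite{Gri19}.

In all of these examples, the constants include the cost of a rough initial approximation, and our bounds on that cost grow at least exponentially in $1/(1-\alpha)$. The theorems concern the dependence on dimension and accuracy. We have not tested the algorithms numerically.

\end{document}
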